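# Impulse Responses in Time-Varying Quantile VAR Models: Long-Horizon Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step quantile responses in a time-varying quantile vector autoregression (TV-QVAR) have no closed form. They are currently studied through linear projections in a model with frozen coefficients. We analyze the responses themselves as the horizon grows. We assume slowly varying coefficients, a negative Lyapunov exponent at each date, moment bounds and smooth transition laws.

Under irreducibility and non-degeneracy, we find two exact exponential rates, each attained on every interval of quantile levels. The first governs the response in monotone systems. The second governs the tail-integrated nonlinearity of the response, for coefficients of any sign and outcomes bounded below. Both solve a variational problem over nonincreasing moment orders, so they can depend on the order in which regimes occur.

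Under a spectral separation condition, quantile responses propagate linearly through the mean VAR up to an explicit remainder, and the best linear projection recovers them to the same accuracy. For positive scalar models that pass from a volatile to a calm regime, under further moment and non-lattice conditions, we give an asymptotic equivalent of the response. It is nonlinear in the shock, and its shape across quantiles can depend on the whole coefficient path.

*Keywords*: Growth-at-Risk; Impulse Response Analysis; Local Stationarity; Products of Random Matrices; Quantile Autoregression

*JEL Classification*: C22, C32, C65

## 1 Introduction

Quantile autoregressions let the transmission of a shock differ across the outcome distribution (Koenker and Xiao, 2006), a feature central to the study of growth-at-risk (Adrian et al., 2019). They specify only one-step quantiles. For longer horizons, researchers use simulations or scenarios (Chavleishvili and Manganelli, 2024; Ando et al., 2026), or fit a separate regression at each horizon (Ruzicka, 2024; Wojciechowski, 2024).

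Gao, Liu and Peng (2026) allow the coefficients to change over time. They point out that the random coefficients compound multiplicatively, so that the true quantile impulse response (QIR) cannot be found by iterating the quantile equation. They therefore develop fixed-horizon inference for a best linear projection, defined in the model frozen at one date. This leaves three questions about the response itself. How persistent is it? How far is it from linear? When does freezing the coefficients describe it correctly?

A variant of their motivating example shows that the natural guesses fail.

**Example 1.** Over a horizon of $h$ periods, let
$$y_t=\beta_t(\eta_t)(1+y_{t-1}),\qquad \beta_t(\tau)=\exp\{-\mu(t/h)+\sigma\Phi^{-1}(\tau)\}.$$
Here $\eta_t$ is i.i.d. uniform, $\Phi$ is the standard normal distribution function, and $\mu:[0,1]\to(0,\sigma^2]$ is continuous and strictly monotone. Iterating the $\tau$-th coefficient gives the exponential rate $-\int\mu+\sigma\Phi^{-1}(\tau)$. The mean response has rate $-\int\mu+\sigma^2/2$. By Theorem 2.1, the rate of the true QIR on every interval of quantile levels is
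$$-\frac{\int\mu^2}{2\sigma^2}\quad\text{if }\mu\text{ decreases},\qquad\qquad-\frac{(\int\mu)^2}{2\sigma^2}\quad\text{if }\mu\text{ increases}.\tag{1.1}$$
The first number is the average of the rates of the frozen models. The second is strictly larger. The same regimes, met in the opposite order, make a shock exponentially more persistent.

Our contributions are as follows. All use the stability, moment and smoothness conditions of Assumption 1.

1. We bound the QIR and its nonlinearity by two explicit exponents, $I_1$ and $I_2$. Under irreducibility and non-degeneracy, $I_1$ is exact for monotone systems, and $I_2$ is exact for the tail-integrated nonlinearity of outcomes bounded below. We characterize when averaging frozen rates gives these exponents (Theorem 2.1).

2. Under spectral separation, the QIR equals a loading vector times the mean response, up to an explicit remainder. The limiting loadings are determined at the date of the outcome. The best linear projection has the same expansion (Theorem 2.2).

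3. For positive scalar models such as Example 1 with increasing $\mu$, we obtain the full asymptotic equivalent of the QIR, including its dependence on the quantile level, the initial state and the shock size (Theorem 2.3).

Several earlier ideas enter the proofs.

- For time-homogeneous iterated random maps, Wu (2004) and Guibourg et al. (2011) bound convergence rates by quasi-compactness. Our Lemma A1 is a time-inhomogeneous version of that argument, carried out modulo affine functions.
- The moment function used below goes back to Kesten (1973); see also Guivarc'h and Le Page (2016). Joining matrix products by short connecting blocks follows Feng (2009).
- For constant scalar coefficients, $I_1$ is the survival exponent of a subcritical branching process in a random environment (Dekking, 1988; Geiger et al., 2003).
- Optimization over monotone tilts, and the resulting sensitivity to time order, are known for inhomogeneous branching random walks (Fang and Zeitouni, 2012; Mallein, 2015).

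None of these papers treats quantile responses. The main additional difficulty is that, when coefficients change sign, the effects of a shock along different paths can cancel. We avoid this by writing the nonlinearity of the response, to leading order, as the expectation of a nonnegative tent function.

Section 2 gives the setup and results, Section 3 works out examples, and Section 4 concludes. Appendix A contains the proofs.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\rho(\cdot)$ the spectral radius. We write $z_+=\max\{z,0\}$, and $a_h\sim b_h$ means $a_h/b_h\to1$. The constant $C$ may change between lines and does not depend on $h$.

## 2 The Setup and Theory

Consider the random-coefficient form of the TV-QVAR,
$$y_{\ell,t}=\alpha_\ell(\gamma_t,\eta_{\ell,t})+x_{t-1}^\top\beta_\ell(\gamma_t,\eta_{\ell,t}),\qquad \ell=1,\dots,p.\tag{2.1}$$
The state $x_t\in\mathbb R^d$, $d=pq$, stacks $y_t,\dots,y_{t-q+1}$, and $\gamma_t\in[0,1]$ is rescaled time. The rank vectors $\eta_t$ are i.i.d. with uniform marginals. When the right side of (2.1) increases in the rank, it is the conditional quantile function. The theorems use only the companion form
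$$x_t=A_tx_{t-1}+b_t,\qquad A_t=A(\gamma_t,\eta_t),\quad b_t=b(\gamma_t,\eta_t),\tag{2.2}$$
which also covers recursive structural QVARs. Put $\Pi_{i,j}=A_j\cdots A_{i+1}$ and $M_{i,j}=E\,\Pi_{i,j}$.

We label the date of the shock $t=0$ and let $h\to\infty$. The numbers $\gamma_t$ may depend on $h$, subject to
$$\max_{1\le t\le h}|\gamma_t-\bar\gamma(t/h)|\to0\quad\text{for a continuous }\bar\gamma:[0,1]\to[0,1].\tag{2.3}$$
In a sample of size $T$, a shock at rescaled time $\gamma$ with $h/T\to\varpi$ gives $\bar\gamma(u)=\gamma+\varpi u$. Frozen models and horizons $h=o(T)$ give a constant $\bar\gamma$.

The outcome is $Y_h=c^\top x_h$ for a fixed $c\ne0$. Given $x_0=x$, let $F_h(\cdot\mid x)$, $f_h(\cdot\mid x)$ and $Q_h(\cdot\mid x)$ be its distribution, density and quantile functions. The QIR to a shock $v$ is
$$\Delta_h(\tau;x,v)=Q_h(\tau\mid x+v)-Q_h(\tau\mid x).$$
If $v$ is the $p$-th coordinate vector, this is the counterfactual response of Gao et al. (2026) for the variable ordered last. We measure nonlinearity by
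$$\Gamma_h(\tau)=\Delta_h(\tau;x,v)+\Delta_h(\tau;x,-v),\qquad \mathcal N_h(\tau)=-\int_0^\tau\Gamma_h(\tau')\,d\tau'.$$
Both vanish if the response is linear in the shock. The quantity $\mathcal N_h(\tau)/\tau$ is the asymmetry between positive and negative shocks in the response of expected shortfall.

### 2.1 Assumptions

Let $\Pi_n^\gamma$ be a product of $n$ independent copies of $A(\gamma,\eta)$. By submultiplicativity,
$$\kappa_\gamma(s)=\lim_n\big(E\|\Pi_n^\gamma\|^s\big)^{1/n}=\inf_n\big(E\|\Pi_n^\gamma\|^s\big)^{1/n}$$
exists. Write $\lambda(u,s)=\log\kappa_{\bar\gamma(u)}(s)$. This function is convex in $s$, and $\lambda(u,0)=0$. For $d=1$ we have $\kappa_\gamma(s)=E|A|^s$, and for any $d$ we have $\kappa_\gamma(2)=\rho(E[A\otimes A])$.

**Assumption 1.**

1. $A$ and $b$ are continuous in $\gamma$. The envelope $\Xi(\eta)=\sup_\gamma(\|A\|+|b|)$ has a finite moment of some order above two. Each $A(\gamma,\eta)$ is a.s. invertible, and $\sup_\gamma E\log^+\|A^{-1}\|<\infty$.
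2. All maps $x\mapsto Ax+b$ preserve a closed convex set $\mathbb X$ with nonempty interior.
3. For each $\gamma$, $\kappa_\gamma(s)<1$ for some $s\in(0,2]$.
4. For some $m$, the law of $x_m$ is continuous in total variation in $(x_0,\gamma_1,\dots,\gamma_m)\in\mathbb X\times[0,1]^m$. Moreover, $c^\top x_m$ has a density that is Lipschitz uniformly in these arguments.
5. Let $f$ and $Q$ be the stationary density and quantile function of the outcome in the model frozen at $\bar\gamma(1)$. Then $f(Q(\tau))>0$ for all $\tau\in(0,1)$.

Condition 3 says that each frozen model has a negative Lyapunov exponent. Individual quantile levels may be explosive, and so may the conditional mean.

**Assumption 2.** For each $\gamma$:

1. $\Pr(\xi^\top\Pi_m^\gamma z\ne0)>0$ for all nonzero $\xi,z\in\mathbb R^d$;
2. $\rho(A(\gamma,\eta))$ is not a.s. constant.

Assumption 2 is used only for lower bounds. Its first part is an irreducibility condition: every shock can reach every linear combination of the state. Its second part excludes, in particular, linear VARs. The conditions involving $m$ remain true for larger $m$, so a common value may be used.

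Below, $\mathcal J$ is any compact interval of positive length in $(0,1)$.

### 2.2 Persistence and Nonlinearity

For $k=1,2$, define
$$I_k=\min\Big\{\int_0^1\lambda(u,s(u))\,du\ :\ s:[0,1]\to[0,k]\text{ nonincreasing}\Big\}.\tag{2.4}$$
Lemma A2 shows that the minimum is attained and is negative.

**Theorem 2.1 (Exact Exponents).** *Let Assumption 1 hold. Fix $v\ne0$ and $x$ with $x,x\pm v\in\mathbb X$.*

1. *We have $\sup_{\tau\in\mathcal J}|\Delta_h(\tau;x,v)|\le e^{hI_1+o(h)}$ and $\sup_{\tau\in\mathcal J}|\Gamma_h(\tau)|\le e^{hI_2+o(h)}$.*

2. *Suppose Assumption 2 holds and the system is monotone, meaning that $A$, $c$ and $v$ have nonnegative entries. Then*
$$\frac1h\log\sup_{\tau\in\mathcal J}\Delta_h(\tau;x,v)\to I_1.$$

3. *Suppose Assumption 2 holds, with no sign restrictions. Suppose also that $c^\top\mathbb X$ is bounded below, or that every $\lambda(u,\cdot)$ is nonincreasing on $[0,1]$. Then $\mathcal N_h\ge0$ and*
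$$\frac1h\log\sup_{\tau\in\mathcal J}\mathcal N_h(\tau)\to I_2.$$

4. *We have $I_k\ge\int_0^1\min_{0\le s\le k}\lambda(u,s)\,du$. Equality holds if and only if some nonincreasing $s(u)$ minimizes $\lambda(u,\cdot)$ over $[0,k]$ for almost every $u$.*

The limits do not depend on $\mathcal J$. Under the conditions of part 2, no range of quantiles is more persistent than another on the exponential scale. Under those of part 3, every specification that is linear in the shock has a tail-integrated error of at least $e^{hI_2-o(h)}$ somewhere in $\mathcal J$, for one of the shocks $\pm v$.

Part 4 compares the true exponent with the average of the frozen exponents. They agree when $h=o(T)$. They also agree when $\mathbb X$ is bounded, since the products $\Pi_n^\gamma$ are then bounded and $\lambda(u,\cdot)$ is nonincreasing. A gap requires a horizon comparable to the sample and some explosive ranks, so it does not conflict with the fixed-horizon theory of Gao et al. (2026).

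Informally, the monotonicity constraint arises because a shock can grow during a volatile period and spend that growth in a later calm period. If the calm period comes first, the shock is absorbed by the noise before it can be amplified.

**Remark 1.** Every non-crossing model (2.1) satisfying Assumption 2 has outcomes that are bounded below. The directions of lines in $\mathbb X$ form a subspace invariant under all $A$, and by Assumption 2.1 this subspace is $\{0\}$ or $\mathbb R^d$. In the latter case, non-crossing forces the slopes to be constant in $\tau$, contrary to Assumption 2.2. Hence $\mathbb X$ contains no line, and $c^\top\mathbb X$ is bounded below for an open cone of vectors $c$.

### 2.3 Linear Propagation

Let $M(u)=E\,A(\bar\gamma(u),\eta)$ be the companion matrix of the mean VAR.

**Assumption 3.** There are $s\in(1,2]$ and a continuous function $r$ such that, for all $u$, $e^{\lambda(u,s)}<r(u)<1$ and $M(u)$ has no eigenvalue of modulus $r(u)$.

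Put $R_h=\prod_{t=1}^hr(t/h)$. Let $P$ be the spectral projector of $M(1)^\top$ for its eigenvalues of modulus above $r(1)$.

**Theorem 2.2 (Linear Propagation).** *Let Assumptions 1 and 3 hold.*

1. *There are vectors $w_h(\tau)$ such that, uniformly over $\tau\in\mathcal J$ and over $x,x+v$ in bounded subsets of $\mathbb X$,*
$$\Delta_h(\tau;x,v)=w_h(\tau)^\top M_{0,h}\,v+O(R_h).\tag{2.5}$$
*Moreover, $w_h\to w$ uniformly on $\mathcal J$. The limit depends only on $c$, $r(1)$ and the model frozen at $\bar\gamma(1)$. It satisfies $\int_0^1w(\tau)\,d\tau=Pc$ as an improper integral.*

2. *If $P\ne0$, then $R_h/\|M_{0,h}\|\to0$ geometrically. If $P$ has rank one and $Pc\ne0$, then*
$$\Delta_h(\tau;x,v)=\omega(\tau)\,c^\top M_{0,h}v+o(\|M_{0,h}\|),\qquad\int_0^1\omega(\tau)\,d\tau=1.$$

3. *Let $z$ be a vector of regressors that contains $1$ and $x_0$ and is independent of $\eta_1,\eta_2,\dots$. Suppose its law does not depend on $h$, $E|z|^3<\infty$, and $E[zz^\top]$ is nonsingular. In the population $\tau$-quantile regression of $Y_h$ on $z$, the coefficient on $x_0$ is $M_{0,h}^\top w_h(\tau)+O(R_h)$.*

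In this regime quantile responses can be iterated after all, provided the matrix iterated is the mean matrix. Applied to a frozen model, part 3 shows that the projection of Gao et al. (2026), with an intercept and the shocked variable ordered last, equals the counterfactual response up to $O(R_h)$.

In two leading cases, $r$ can be chosen so that the exponent of $R_h$ is arbitrarily close to $I_2$. In the first, $\bar\gamma$ is constant and $\lambda$ attains its minimum over $[0,2]$ at a point above one. In the second, $\mathbb X$ is bounded and no $M(u)$ has an eigenvalue of modulus $e^{\lambda(u,2)}$.

### 2.4 Passage from a Volatile to a Calm Regime

We now turn to a scalar case in which the constraint in (2.4) binds over the whole horizon.

**Assumption 4.**

1. $d=1$, $c=1$, $\mathbb X=[0,\infty)$ and $A>0$. The envelope $\Xi$ has all moments, and $|E\,A(\gamma,\eta)^{\mathrm i\zeta}|<1$ for all $\gamma$ and all real $\zeta\ne0$.
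2. For some $\bar s\in(0,1)$, the function $\chi(u)=\partial_s\lambda(u,\bar s)$ satisfies
$$\chi(0)>0>\chi(1),\qquad\int_0^1\chi=0,\qquad\int_0^u\chi>0\quad(0<u<1).$$

The *tilted law at $u$* is the law of $(A,b)$ at $\bar\gamma(u)$, reweighted by $A^{\bar s}/E A^{\bar s}$. Define
$$W=\sum_{t\ge1}\frac{b_t}{A_1\cdots A_t},\qquad Z=\sum_{t\ge1}A_1\cdots A_{t-1}b_t.$$
In $W$ the pairs are i.i.d. from the tilted law at $u=0$, and in $Z$ from the tilted law at $u=1$. Both series converge a.s., because $\chi(u)$ is the tilted mean of $\log A$. Finally, put
$$K_h=\min_{0\le s\le2}\prod_{t=1}^hEA_t^s,\qquad\varsigma^2=\int_0^1\partial_s^2\lambda(u,\bar s)\,du.$$

**Theorem 2.3.** *Let Assumptions 1 and 4 hold. For every $\tau\in(0,1)$, $x\ge0$ and $v>0$,*
$$\Delta_h(\tau;x,v)\sim\frac{K_h}{\sqrt{2\pi\varsigma^2h}}\cdot\frac{E[(x+v+W)^{\bar s}-(x+W)^{\bar s}]}{\bar s}\cdot\frac{E[(Q(\tau)-Z)^{-\bar s};\,Z<Q(\tau)]}{f(Q(\tau))}.\tag{2.6}$$
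*All three factors are finite and positive.*

The second factor is strictly concave in $v$, so the nonlinearity is of the same order as the response. The third factor is the profile across quantiles. It involves the terminal model and the number $\bar s$, which depends on the entire path.

If the terminal stationary law is unbounded, the profile determines $\bar s$ even when it is known only up to scale. Indeed, as $H\to\infty$,
$$\int_0^HE[(y-Z)^{-\bar s};Z<y]\,dy=\frac{E(H-Z)_+^{1-\bar s}}{1-\bar s}\sim\frac{H^{1-\bar s}}{1-\bar s}.$$
Two economies can therefore have the same coefficients at the shock date and at the outcome date, and still have different limiting asymmetry.

## 3 Examples

**Example 1 (continued).** Here $\lambda(u,s)=-\mu(u)s+\sigma^2s^2/2$, and Assumptions 1 and 2 hold with $m=1$ and $\mathbb X=[0,\infty)$. If $\mu$ decreases, the pointwise minimizer $\mu(u)/\sigma^2$ is admissible in (2.4). If $\mu$ increases, every admissible $s$ satisfies $\int\mu s\le\int\mu\int s$ and $\int s^2\ge(\int s)^2$. The constant $\bar s=\int\mu/\sigma^2$ is then optimal. This proves (1.1). In the increasing case $\chi(u)=\int\mu-\mu(u)$, so Theorem 2.3 also applies.

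**Example 2 (A volatility channel).** Let $y_t=\mathrm{diag}(\varepsilon_t)\{\mathbf 1+\Theta(\gamma_t)y_{t-1}\}$, and take one coordinate as the outcome. The components of $\varepsilon_t$ are i.i.d., with a symmetric Lipschitz density that is positive exactly on $(-1,1)$. The matrix $\Theta(\gamma)$ is continuous and invertible, has no zero entry, and has absolute row sums at most $1/3$.

Assumption 1 holds on $[-2,2]^p$. Assumption 2 holds with $m=2$, since $\xi^\top\Pi_2^\gamma z$ is a nonzero polynomial in the innovations and $\rho(A)$ is homogeneous in $\varepsilon$. The mean response is zero at every horizon $h\ge1$. The tail-integrated nonlinearity has the exact exponent
$$I_2=\int_0^1\log\big\{E\varepsilon_{1,t}^2\cdot\rho\big(\Theta(\bar\gamma(u))\circ\Theta(\bar\gamma(u))\big)\big\}\,du,$$
where $\circ$ is the entrywise product.

**Example 3 (Lasting asymmetry).** In Theorem 2.2, let $d=1$, $c=1$, $A>0$ and $P\ne0$. Suppose that, in the terminal model, $A$ is monotone and non-constant in the rank, and the conditional quantiles are strictly increasing. Let $\tilde f$ be the stationary density of that model after its coefficient law is reweighted by $A/EA$. Then
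$$\omega(\tau)=\tilde f(Q(\tau))/f(Q(\tau)),$$
and this function is not constant (see Appendix A2). Responses at different quantiles die out, but their ratios do not all tend to one.

## 4 Conclusion

Under the stated conditions, the long-horizon behavior of quantile responses is governed by moments of the whole coefficient curve and by their order in time. Theorem 2.2 gives a regime in which the best linear projection is asymptotically the true response. Theorem 2.3 gives one in which the response stays nonlinear and no frozen model need describe it.

The results concern population responses, and we do not develop their sampling theory. The lower bounds in Theorem 2.1 concern suprema over intervals of levels, and the one for nonlinearity concerns its tail integral. We do not obtain a general exact exponent for the response itself when signs are unrestricted. Formula (2.6) is proved only for scalar models.

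## Appendix A

### A1 Notation and Preliminary Lemmas

Assumption 1 is in force throughout, and $h$ is large. Write $\mathcal T_{i,j}\varphi(x)=E[\varphi(x_j)\mid x_i=x]$ and $\iota_y(x)=1\{c^\top x\le y\}$. For measurable $\varphi$ on $\mathbb X$, put
$$\|\varphi\|_s=\sup_{x\in\mathbb X}\frac{|\varphi(x)|}{(1+|x|)^s},\qquad[\varphi]_{s,k}=\inf_g\|\varphi-g\|_s.$$
The infimum is over constants if $k=1$ and over affine functions if $k=2$. Both classes are preserved by $\mathcal T_{i,j}$. They are annihilated, respectively, by
$$\nabla^1\varphi=\varphi(x+v)-\varphi(x),\qquad\nabla^2\varphi=\varphi(x+v)+\varphi(x-v)-2\varphi(x).$$
The pathwise effect of the shock on the outcome is $D_h=c^\top\Pi_{0,h}v$. Note that uniformly Lipschitz densities are uniformly bounded.

**Lemma A1.** *Let $k\in\{1,2\}$ and $0<s\le k$. Let $r$ be continuous with $r(u)>e^{\lambda(u,s)}$ for all $u$, and put $R_{i,j}=\prod_{t=i+1}^jr(t/h)$. For $0\le i\le j\le h$,*
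$$E\|\Pi_{i,j}\|^s\le CR_{i,j},\qquad[\mathcal T_{i,j}\varphi]_{s,k}\le CR_{i,j}[\varphi]_{s,k}.$$

**Lemma A2.**

1. *There are $s_0\in(0,1]$ and $\vartheta<1$ such that $E\|\Pi_{i,j}\|^{s_0}\le C\vartheta^{j-i}$. Uniformly over bounded $x$, $f_h(\cdot\mid x)\to f$ locally uniformly and $Q_h(\cdot\mid x)\to Q$ uniformly on $\mathcal J$.*
2. *The minimum in (2.4) is attained, and $2I_1\le I_2\le I_1<0$.*
3. *For $j\in\{h-m,h\}$, $|\nabla^k\mathcal T_{0,j}\varphi|\le e^{hI_k+o(h)}\|\varphi\|_0$ uniformly in $\varphi$. If every $\lambda(u,\cdot)$ is nonincreasing on $[0,1]$, then $\|\varphi\|_0$ may be replaced by $\|\varphi\|_1$.*

**Lemma A3.** *Under Assumption 2, $2I_1<I_2$.*

**Lemma A4.** *Let Assumption 2 hold and $v\ne0$. Let $\mathcal Y$ be an open interval with $\int_{\mathcal Y}f>0$. For $k=1,2$ and $x_0=x$,*
$$E\Big[|D_h|^k;\ \big[Y_h-|D_h|,\,Y_h+|D_h|\big]\subset\mathcal Y\Big]\ge e^{hI_k-o(h)}.$$

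**Lemma A5.** *Let $B(u)$ be a continuous family of matrices with no eigenvalue on the unit circle. Let $P(u)$ be the spectral projector for the eigenvalues outside it. Suppose $\max_t\|B_t-B(t/h)\|\to0$. Then the problem*
$$e_{t-1}=B_te_t+d_t\quad(1\le t\le h),\qquad P(0)e_0=0,\qquad P(1)e_h=e_h$$
*has a unique solution, and $\max_t|e_t|\le C\max_t|d_t|$.*

### A2 Proofs of the Main Results

**Proof of Theorem 2.1.** Let $y=Q_h(\tau\mid x)$ and $y_\pm=Q_h(\tau\mid x\pm v)$. By Lemma A2.1, the densities involved are bounded away from zero near $Q(\mathcal J)$. All estimates below are uniform over $\tau\in\mathcal J$.

(1). Lemma A2.3, applied to $\iota_y$, bounds $|F_h(y\mid x\pm v)-\tau|$. The lower bound on the density then gives
$$|F_h(y\mid x\pm v)-\tau|+|y_\pm-y|\le e^{hI_1+o(h)}.\tag{A.1}$$
Apply the same lemma with $j=h-m$ to the $m$-step density at $y$. This gives $|f_h(y\mid x\pm v)-f_h(y\mid x)|\le e^{hI_1+o(h)}$. Now expand the two equations $F_h(y_\pm\mid x\pm v)=\tau$ around $y$ and add them:
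$$0=\nabla^2\mathcal T_{0,h}\iota_y+f_h(y\mid x)\Gamma_h(\tau)+O(e^{2hI_1+o(h)}).$$
The bound on $\Gamma_h$ follows from Lemma A2.2–3.

For (2) and (3), take a nonempty open interval $\mathcal Y$ whose closure lies in the interior of $Q(\mathcal J)$. For large $h$, each point of $\mathcal Y$ equals $Q_h(\tau\mid x)$ for some $\tau\in\mathcal J$.

(2). Since $D_h\ge0$, Lemma A4 gives
$$\int_{\mathcal Y}\{F_h(y\mid x)-F_h(y\mid x+v)\}\,dy=E\,\mathrm{Leb}\big(\mathcal Y\cap[Y_h,Y_h+D_h)\big)\ge e^{hI_1-o(h)}.$$
At $y=Q_h(\tau\mid x)$ the integrand is at most $C\Delta_h(\tau;x,v)$, because the densities are bounded. Together with (1), this proves the limit.

(3). We use the variational formula for expected shortfall (Rockafellar and Uryasev, 2000):
$$\int_0^\tau Q_h(\tau'\mid x)\,d\tau'=\max_{y'}\big\{\tau y'-E[(y'-Y_h)_+\mid x_0=x]\big\}.$$
The maximand is jointly concave in $(y',x)$, so $\mathcal N_h\ge0$.

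At the initial states $x\pm v$, evaluate the maximand at $y$ instead of its maximizer $y_\pm$. The loss is
$$\epsilon_\pm=\int_y^{y_\pm}\{\tau-F_h(y'\mid x\pm v)\}\,dy',$$
which lies in $[0,e^{2hI_1+o(h)}]$ by (A.1). The identity $(z+D)_++(z-D)_+-2z_+=(|D|-|z|)_+$ now yields
$$\mathcal N_h(\tau)=G_h(y)-\epsilon_+-\epsilon_-,\qquad G_h(y)=E\big(|D_h|-|Y_h-y|\big)_+.\tag{A.2}$$

Here $G_h(y)=\nabla^2\mathcal T_{0,h}\varphi$ with $\varphi(x)=(y-c^\top x)_+$. We always have $\|\varphi\|_1\le C$, and $\|\varphi\|_0\le C$ if $c^\top\mathbb X$ is bounded below. Lemma A2.3 thus gives the upper bound under either hypothesis.

The tent function in (A.2) has area $D_h^2$. Hence Lemma A4 gives $\int_{\mathcal Y}G_h\ge e^{hI_2-o(h)}$. By Lemma A3, the terms $\epsilon_\pm$ are exponentially smaller. The lower bound follows.

(4). This is immediate from (2.4), since the minimum is attained. ∎

**Proof of Theorem 2.2.** *Step 1: linearizing expectations.* Fix $d+1$ affinely independent points of $\mathbb X$, and let $\|\varphi\|_s<\infty$. For $t\le h-m$, let $g_t$ be the affine function that agrees with $\mathcal T_{t,h}\varphi$ at these points. For $t>h-m$, let $g_t=0$. Denote the slope of $g_t$ by $a_t$.

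Lemma A1 gives $\|\mathcal T_{t,h}\varphi-g_t\|_s\le CR_{t,h}\|\varphi\|_s$. Comparing the affine functions $g_{t-1}$ and $\mathcal T_{t-1,t}g_t$, we find that
$$d_t=\{a_{t-1}-(EA_t)^\top a_t\}/R_{t-1,h}$$
is bounded by $C\|\varphi\|_s$. In fact $d_t$ depends only on $\mathcal T_{h-m,h}\varphi$, and the same argument bounds it by $C\|\mathcal T_{h-m,h}\varphi\|_s$.

Apply Lemma A5 with $B_t=(EA_t)^\top/r(t/h)$, and set $a^{(h)}(\varphi)=-e_h$. The sequence $a_t-R_{t,h}e_t$ solves the homogeneous recursion, so
$$|a_t-M_{t,h}^\top a^{(h)}(\varphi)|\le CR_{t,h}\|\varphi\|_s.\tag{A.3}$$
The map $a^{(h)}$ is linear, takes values in the range of $P$, and satisfies $|a^{(h)}(\varphi)|\le C\|\mathcal T_{h-m,h}\varphi\|_s$. Since the $m$-step densities are bounded, $y\mapsto a^{(h)}(\iota_y)$ is bounded and Lipschitz uniformly in $h$. For a fixed $x^\circ\in\mathbb X$, the case $t=0$ of (A.3) gives
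$$\mathcal T_{0,h}\varphi(x)-\mathcal T_{0,h}\varphi(x^\circ)=a^{(h)}(\varphi)^\top M_{0,h}(x-x^\circ)+O\big(R_h(1+|x|)^s\|\varphi\|_s\big).\tag{A.4}$$

*Step 2: the limit functional.* Let $\mathcal T$ be the transition operator of the terminal frozen model, and let $\bar a_j$ be the interpolation slope of $\mathcal T^j\varphi$. If $\varphi$ is bounded or affine, Assumption 1 gives $a_{h-j}\to\bar a_j$ for each fixed $j\ge m$. By (A.3), any limit point $a(\varphi)$ of $a^{(h)}(\varphi)$ satisfies
$$a(\varphi)\in\mathrm{range}(P),\qquad\bar a_j=(M(1)^\top)^ja(\varphi)+O(r(1)^j).\tag{A.5}$$
At most one vector satisfies (A.5), so $a^{(h)}(\varphi)\to a(\varphi)$. The same argument, applied within the frozen model, defines $a(\varphi)$ whenever $\|\varphi\|_s<\infty$. This map is linear, and $|a(\varphi)|\le C\|\varphi\|_s$.

*Step 3: inversion.* Put $y_h=Q_h(\tau\mid x^\circ)$ and $w_h(\tau)=-a^{(h)}(\iota_{y_h})/f_h(y_h\mid x^\circ)$. By Step 2 and Lemma A2.1, $w_h$ converges uniformly on $\mathcal J$ to
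$$w(\tau)=-a(\iota_{Q(\tau)})/f(Q(\tau)).$$
Jensen's inequality and Lemma A1 give $\|M_{0,h}\|^2\le CR_h^{2/s}\le CR_h$. Therefore (A.4) and the Lipschitz bounds imply, for all $x\in\mathbb X$ and $\zeta\in\mathbb R$,
$$F_h\big(y_h+w_h^\top M_{0,h}(x-x^\circ)+\zeta\mid x\big)=\tau+f_h(y_h\mid x^\circ)\zeta+O\big(\zeta^2+R_h(1+|x|)^2\big).\tag{A.6}$$
Taking $\zeta=\pm CR_h$ with $C$ large brackets $Q_h(\tau\mid x)$ and proves (2.5).

*Step 4: the integral of $w$.* By (A.5), $a$ vanishes on constants and maps $x\mapsto c^\top x$ to $Pc$. Riemann sums of $\iota_y$ over a bounded interval converge uniformly in $x$. Hence
$$\int_{\tau_1}^{\tau_2}w(\tau)\,d\tau=-\int_{Q(\tau_1)}^{Q(\tau_2)}a(\iota_y)\,dy=a(\varphi_{\tau_1,\tau_2}),$$
where $\varphi_{\tau_1,\tau_2}(x)$ is $c^\top x$ truncated to $[Q(\tau_1),Q(\tau_2)]$. Let $\tau_1\downarrow0$ and $\tau_2\uparrow1$. Since $s>1$, these functions converge in $\|\cdot\|_s$ to $c^\top x-\psi(x)$, where $\psi(x)$ is the signed distance of $c^\top x$ from the stationary support of the outcome.

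It remains to show that $a(\psi)=0$. The function $\psi_\epsilon=\mathrm{sign}(\psi)(|\psi|-\epsilon)_+$ satisfies $|\psi_\epsilon|\le\epsilon^{1-s}|\psi|^s$. The stationary law has a finite $s$-th moment because $\lambda(1,s)<0$. Coupling with a stationary path therefore gives
$$|\mathcal T^j\psi_\epsilon(x)|\le C_{\epsilon,x}E\|\Pi_j^{\bar\gamma(1)}\|^s=O(r(1)^j).$$
By (A.5), $a(\psi_\epsilon)=0$. Since $\psi_\epsilon\to\psi$ uniformly, $a(\psi)=0$. This completes (1).

*Step 5: part (2).* Apply Lemma A5 with $r$ replaced by $(1+\epsilon)r$, where $\epsilon$ is small enough to leave the projectors unchanged. Take a unit vector $\xi$ in the range of $P$. Set $e_0=0$ and $e_t=M_{t,h}^\top\xi/\{(1+\epsilon)^{h-t}R_{t,h}\}$ for $t\ge1$. This sequence solves the problem with only $d_1$ nonzero, so
$$1=|e_h|\le C\|M_{0,h}\|/\{(1+\epsilon)^hR_h\}.$$
In the rank-one case, write $w(\tau)=\omega(\tau)Pc$. Equation (A.4) for $\varphi(x)=c^\top x$ gives $c^\top M_{0,h}v=(Pc)^\top M_{0,h}v+o(\|M_{0,h}\|)$. Combine this with (2.5).

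*Step 6: part (3).* The population check loss is convex in the coefficient $\theta$. Its gradient is $E[\{F_h(\theta^\top z\mid x_0)-\tau\}z]$. Its Hessian is $E[f_h(\theta^\top z\mid x_0)zz^\top]$, which is Lipschitz in $\theta$ uniformly in $h$.

Define $\theta_h$ by $\theta_h^\top z=y_h+w_h^\top M_{0,h}(x_0-x^\circ)$. By (A.6), the gradient at $\theta_h$ is $O(R_h)$. By dominated convergence, the Hessian at $\theta_h$ tends to $f(Q(\tau))E[zz^\top]$. The loss is thus uniformly strongly convex on a ball of fixed radius around $\theta_h$. Its minimizer is therefore $\theta_h+O(R_h)$. ∎

**Proof of the claims in Example 3.** Let $\varphi$ have a continuous, compactly supported derivative. Then $(\mathcal T^j\varphi)'(x)=M(1)^j\tilde E\varphi'(x_j)$, where $\tilde E$ refers to the reweighted model. That model is stable, since $\lambda(1,s)<\lambda(1,1)$ implies $\partial_s\lambda(1,1)<0$.

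By (A.5), $a(\varphi)$ is the stationary mean of $\varphi'$ in the reweighted model. Also $a(\varphi)=-\int\varphi'(y)a(\iota_y)\,dy$. Hence $\tilde f(y)=-a(\iota_y)$, which gives the formula for $\omega$.

If $\omega$ were constant, it would equal one, and the two stationary laws would coincide. Their common mean $\bar x$ would then satisfy $\mathrm{Cov}(A,A\bar x+b)=0$. This is impossible, because $A$ is monotone and non-constant in the rank while $A\bar x+b$ is strictly increasing. ∎

**Proof of Theorem 2.3.** Put $S_t=\sum_{j\le t}\log A_j$, $y_h=Q_h(\tau\mid x)$ and $y=Q(\tau)$. Let $\mathcal E=\{Y_h\le y_h<Y_h+ve^{S_h}\}$. By Lemma A2.1,
$$\Pr(\mathcal E)=\tau-F_h(y_h\mid x+v)\sim f(y)\Delta_h(\tau;x,v).\tag{A.7}$$
It thus suffices to evaluate $\Pr(\mathcal E)$.

*Step 1: change of measure.* Let $s_h$ attain the minimum defining $K_h$. The function $\int\lambda(u,\cdot)\,du$ is strictly convex with critical point $\bar s$, so $s_h\to\bar s$. Let $\widetilde\Pr$ have density $e^{s_hS_h}/K_h$. Under $\widetilde\Pr$, the pairs $(A_t,b_t)$ are independent, $\tilde ES_h=0$ and $h^{-1}\widetilde{\mathrm{Var}}(S_h)\to\varsigma^2$.

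The increments $\log A_t$ have bounded third moments and variances bounded away from zero. By continuity, compactness and Assumption 4.1, on each compact set of $\zeta$ their characteristic functions are bounded in modulus by $e^{-\epsilon\zeta^2}$ for some $\epsilon>0$. Esseen's concentration inequality gives
$$\sup_z\widetilde\Pr(S_j-S_i\in[z,z+1])\le C(j-i)^{-1/2}.\tag{A.8}$$
For fixed $L$ and continuous, compactly supported $\psi$, we also have
$$\sqrt{2\pi\varsigma^2h}\;\tilde E\psi(S_{h-L}-S_L+z)\to\int\psi,\quad\text{locally uniformly in }z.\tag{A.9}$$
For integrable $\psi$ with compactly supported Fourier transform, this follows from Fourier inversion, Lyapunov's central limit theorem and the bound on the characteristic functions. The extension to compactly supported $\psi$ is the usual one in local limit theory (Breiman, 1968, Chapter 10).

*Step 2: large values of $|S_h|$.* For $t\in\{h-m,h\}$ and any integer $j$, (A.8) gives
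$$\Pr(S_t\in(j-1,j])\le CK_hh^{-1/2}e^{-s_hj}.$$
This is summable over positive $j$.

For negative values, let $l\ge1$. On $\mathcal E\cap\{S_h\in(-l-1,-l]\}$ we have $|Y_h-y_h|\le ve^{-l}$. Condition on the past up to $h-m$, with $S_{h-m}\in(-j-1,-j]$. The event then has probability at most $Ce^{-l}$, since the $m$-step density is bounded. By Markov's inequality for $\Pi_{h-m,h}$, it also has probability at most $C_\nu e^{-\nu(j-l)}$ for every $\nu>1$. Summing over $j$,
$$\Pr(\mathcal E,\,S_h\in(-l-1,-l])\le CK_hh^{-1/2}\exp\{-l+s_hl(1+1/\nu)\}.$$
Choose $\nu$ with $\bar s(1+1/\nu)<1$. Then
$$\lim_{H\to\infty}\limsup_h\ \sqrt h\,K_h^{-1}\Pr(\mathcal E,\,|S_h|>H)=0.\tag{A.10}$$

*Step 3: the intermediate intercepts.* Write $Y_h=Z_L+e^{S_h}(x+W_L)+\Upsilon_L$, where
$$W_L=\sum_{t\le L}b_te^{-S_t},\qquad Z_L=\sum_{t>h-L}b_te^{S_h-S_t},\qquad\Upsilon_L=\sum_{L<t\le h-L}b_te^{S_h-S_t}.$$
By Assumption 4.2, there is $\epsilon_0>0$ such that $\tilde ES_t\ge\epsilon_0t$ for $t\le h/2$, and $\tilde E(S_h-S_t)\le-\epsilon_0(h-t)$ for $t>h/2$. Expand the cumulant generating functions to second order. For a small $\epsilon\in(0,1)$, this gives $\epsilon_1>0$ with
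$$\tilde E(b_te^{-S_t})^\epsilon\le Ce^{-\epsilon_1t}\quad(t\le h/2),\qquad\tilde E(b_te^{S_h-S_t})^\epsilon\le Ce^{-\epsilon_1(h-t)}\quad(t>h/2).$$
On $\{|S_h|\le H\}$,
$$\Upsilon_L\le e^H\sum_{L<t\le h/2}b_te^{-S_t}+\sum_{h/2<t\le h-L}b_te^{S_h-S_t}.$$
Each sum depends on only one half of the dates. Apply Markov's inequality to that half and (A.8) to the other. For every $\delta>0$,
$$\sqrt h\;\widetilde\Pr(|S_h|\le H,\ \Upsilon_L>\delta)\le C_{H,\delta}\,e^{-\epsilon_1L}.\tag{A.11}$$

*Step 4: the limit.* The first $L$ and last $L$ pairs are independent of $S_{h-L}-S_L$. Their laws converge to the tilted laws at $0$ and $1$. By (A.8) and (A.9), the measure
$$\sqrt{2\pi\varsigma^2h}\;\widetilde\Pr\big((W_L,Z_L,S_h)\in\cdot\,,\ |S_h|\le H\big)$$
converges weakly. Its limit is the product of the laws of the $L$-term partial sums of $W$ and $Z$ with Lebesgue measure on $[-H,H]$.

By (A.11) we may let $L\to\infty$. The corresponding measure for $(Y_h,S_h)$ therefore converges weakly to the image of $\mathrm{Law}(W)\otimes\mathrm{Law}(Z)\otimes dz$, $|z|\le H$, under
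$$(W,Z,z)\mapsto(Z+e^z(x+W),\,z).$$
Assumption 1.4 excludes $b=0$ a.s., so $W>0$ a.s. The boundary of the limiting event is thus a null set.

Since $\Pr(\mathcal E)=K_h\tilde E[e^{-s_hS_h};\mathcal E]$, (A.10) now gives
$$\frac{\sqrt{2\pi\varsigma^2h}}{K_h}\Pr(\mathcal E)\to E\int_{\mathbb R}e^{-\bar sz}\,1\{e^z(x+W)\le y-Z<e^z(x+v+W)\}\,dz<\infty.$$
The inner integral equals $\bar s^{-1}\{(x+v+W)^{\bar s}-(x+W)^{\bar s}\}(y-Z)^{-\bar s}1\{Z<y\}$. With (A.7), this is (2.6).

It remains to check that $\Pr(Z<y)>0$. Take $y'\in(Q(\tau/2),y)$ and $\delta>0$. Under the untilted terminal law and for large $L$, with positive probability the $L$-term sum is below $y'$ and $A_1\cdots A_L<\delta$. This event also has positive tilted probability. The rest of the series is $A_1\cdots A_L$ times an independent copy of $Z$. Taking $\delta$ small proves the claim. ∎

### A3 Proofs of the Preliminary Lemmas

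**Proof of Lemma A1.** Along powers of two, the continuous functions $(E\|\Pi_n^{\bar\gamma(u)}\|^s)^{1/n}$ decrease to $e^{\lambda(u,s)}$. By compactness, submultiplicativity and (2.3), there is $n\ge m$ such that
$$E\|\Pi_{i,i+n}\|^s\le\tfrac14R_{i,i+n}\quad\text{for all }i.\tag{A.12}$$
The first claim follows.

Let $\psi$ be a function on $\mathbb R^d$ that is bounded together with its first two derivatives. Its Taylor remainder at displacement $z$ is at most $C|z|^s$, where we expand to order zero if $s\le1$ and to order one if $s>1$. Since $x_j$ is affine in $x_i$ with slope $\Pi_{i,j}$,
$$[\mathcal T_{i,j}\psi]_{s,k}\le C\|\psi\|_{C^2}\,E\|\Pi_{i,j}\|^s.\tag{A.13}$$

We next claim that, whenever $\|\varphi\|_s\le1$,
$$\mathcal T_{i,i+n}\varphi=\psi+\varphi_1,\qquad\|\psi\|_{C^2}\le C,\qquad\|\varphi_1\|_s\le\tfrac12R_{i,i+n}.\tag{A.14}$$
By (A.12) and the envelope condition, there is $H$ such that $|\mathcal T_{i,i+n}\varphi(x)|\le\frac12R_{i,i+n}(1+|x|)^s$ for $|x|\ge H$. On $\mathbb X\cap\{|x|\le H+1\}$, the functions $\mathcal T_{i,i+n}\varphi$ are uniformly bounded and equicontinuous. To see this, truncate $\varphi$ using the moment of order above two, and apply Assumption 1.4.

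By the Arzelà–Ascoli and Weierstrass theorems, each of these functions is within $\frac12(\min r)^n$, on that set, of one of finitely many polynomials. Multiply this polynomial by a smooth cutoff with values in $[0,1]$, equal to one for $|x|\le H$ and zero for $|x|\ge H+1$. The product is a function $\psi$ satisfying (A.14).

Apply (A.14) backwards over $N$ consecutive blocks, each time to the latest remainder. This writes $\mathcal T_{j-Nn,j}\varphi$ as a final remainder plus $N$ smooth functions, each propagated through the earlier blocks. By (A.12)–(A.14), each of these $N+1$ terms has seminorm at most $C2^{-N}R_{j-Nn,j}$. The fewer than $n$ remaining steps cost a constant factor. Subtracting a constant or affine function from $\varphi$ completes the proof. ∎

**Proof of Lemma A2.** (1). The function $\gamma\mapsto\kappa_\gamma(s)$ is upper semicontinuous. The sets $\{\gamma:\kappa_\gamma(1/j)<1\}$ are therefore open. By convexity they increase in $j$ and cover $[0,1]$. Hence $\sup_\gamma\kappa_\gamma(s_0)<\vartheta<1$ for some $s_0$ and $\vartheta$, and Lemma A1 gives the moment bound.

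Consequently $x_h-\sum_{t>h-L}\Pi_{t,h}b_t$ has $s_0$-th moment $O(\vartheta^L)$, uniformly over bounded $x$. For fixed $L$, the sum converges in law to its frozen counterpart. Thus $x_h$ converges in law to the stationary distribution at $\bar\gamma(1)$. Uniformly Lipschitz densities that converge weakly converge locally uniformly. The quantiles converge by Assumption 1.5.

(2). We have $-sE\log^+\|A^{-1}\|\le\lambda(u,s)\le\log E\,\Xi^s$, and $\lambda(u,\cdot)$ is finite and convex beyond $s=2$. So $\lambda$ is bounded and is continuous in $s\in[0,2]$. Helly's selection theorem and bounded convergence show that the minimum is attained.

The choice $s\equiv s_0$ gives $I_1<0$, and clearly $I_2\le I_1$. If $s$ is optimal for $I_2$, then $s/2$ is admissible for $I_1$. Convexity gives $2\lambda(u,s/2)\le\lambda(u,s)$, so $2I_1\le I_2$.

(3). Round an optimal $s(\cdot)$ up to positive multiples of $1/L$. The result is a nonincreasing step function. On each of its steps, apply Lemma A1 with $r(u)=(1+\epsilon)(E\|\Pi_n^{\bar\gamma(u)}\|^s)^{1/n}$.

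Going backwards in time the order $s$ increases, and $[\cdot]_{s',k}\le[\cdot]_{s,k}$ for $s'\ge s$. The bounds therefore multiply. Let $h\to\infty$, then $n\to\infty$, $\epsilon\to0$ and $L\to\infty$. Under the additional hypothesis, $\max\{s(\cdot),1\}$ is also optimal, so the argument can start from $\|\varphi\|_1$. ∎

The next two proofs use a consequence of Assumption 2.1. There is $\delta\in(0,1)$ such that, for every product $U$ of $m$ consecutive matrices whose parameters are within $\delta$ of each other, and all unit vectors $\xi,z$,
$$\Pr\big(|\xi^\top Uz|>\delta,\ \Xi<1/\delta\text{ at all }m\text{ dates}\big)>\delta.\tag{A.15}$$
Indeed, the probability is lower semicontinuous in $\xi$, $z$ and the parameters. When the parameters coincide, it increases to a positive limit as $\delta\downarrow0$. Compactness gives (A.15).

**Proof of Lemma A3.** An optimizer for $I_2$ is positive on a set of positive measure, since $I_2<0$. It thus suffices to prove $\kappa_\gamma(s/2)^2<\kappa_\gamma(s)$ for $s\in(0,2]$. Fix $\gamma$ and $s$, and rescale $A$ so that $\kappa_\gamma(s)=1$. Then $\theta_n=E\|\Pi_n^\gamma\|^s\ge1$.

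Apply (A.15) to the leading singular vectors of independent products. This gives
$$\theta_{n+m+n'}\ge\delta^3\theta_n\theta_{n'},\qquad E|\Pi_{n+m}^\gamma z|^s\ge\delta^3\theta_n|z|^s.$$
Iterating the first inequality shows that $\theta_n\le\delta^{-3}$. The functions $E|\Pi_n^\gamma z|^s$, $n\ge m$, are therefore uniformly comparable to $|z|^s$ and equicontinuous on bounded sets. A limit point $e$ of their Cesàro means is continuous, $s$-homogeneous and comparable to $|z|^s$. It satisfies $E\,e(Az)=e(z)$.

On the unit sphere, put $\phi_n(z)=E\{e(\Pi_n^\gamma z)/e(z)\}^{1/2}$. These functions are continuous. By Jensen's inequality they are at most one and nonincreasing in $n$. If $\max\phi_n<1$ for some $n$, iteration gives $\kappa_\gamma(s/2)<1$, as required.

Otherwise the nested compact sets $\{\phi_n=1\}$ have a common point $z_0$. Equality in Jensen's inequality and continuity give $e(\Pi z_0)=e(z_0)$ for every product $\Pi$ of matrices in the support of $A$. The orbit of $z_0$ is then bounded and bounded away from zero. It spans $\mathbb R^d$ by Assumption 2.1. Every matrix in the support maps this orbit into itself, and so has spectral radius one. This contradicts Assumption 2.2. ∎

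**Proof of Lemma A4.** Put $\xi_t=\Pi_{t,h}^\top c$. Then
$$Y_h=\xi_0^\top x+\sum_{t=1}^h\xi_t^\top b_t,\qquad D_h=\xi_0^\top v.$$
Fix a large $n$. Write $h=m+N(n+m)+n_h$ with $h^{2/3}\le n_h<h^{2/3}+n+m$, and factor
$$\Pi_{0,h}=\Pi_{h-n_h,h}\,U_NV_N\cdots U_1V_1U_0.$$
Each *free block* $V_l$ has $n$ factors, and each *connector* $U_l$ has $m$ factors. In this proof, $C$ may depend on $n$.

*Step 1: the last $n_h$ dates.* Let $\mathcal Y'$ be a bounded open interval with closure in $\mathcal Y$ and $\int_{\mathcal Y'}f>0$. Consider the event
$$Y^*:=\sum_{t>h-n_h}\xi_t^\top b_t\in\mathcal Y',\qquad e^{-h^{3/4}}\le|\xi_{h-n_h}|\le e^{-\epsilon_0h^{2/3}}.\tag{A.16}$$
As in Lemma A2.1, $Y^*$ converges in law to the density $f$. For small $\epsilon_0>0$, the upper bound in (A.16) holds with probability tending to one, by the moment bound of that lemma. So does the lower bound, because $\sum_{t>h-n_h}\log^+\|A_t^{-1}\|$ has mean $O(h^{2/3})$. Hence the probability of (A.16) is bounded away from zero.

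*Step 2: the free blocks.* Let $\mathcal E_l$ be the event that $\|V_l\|\ge1/H$ and $\Xi\le H$ throughout block $l$. Put
$$L_l=\log(\delta^{-m}\|V_l\|),\qquad\Lambda_l(s)=\log E[e^{sL_l};\mathcal E_l].$$
By Assumption 1.1, we can choose $H$, depending on $n$, so that for large $h$
$$\Lambda_l(s)\ge n\lambda(u,s)-1\qquad\text{for }s\in[0,2],\ u\in((l-1)/N,\,l/N].\tag{A.17}$$
For large $n$, Lemma A2.1 gives $\Lambda_l(s_0)<-1\le\Lambda_l(0)$. By convexity, $\Lambda_l'(0)<0$.

Let $(s_1,\dots,s_N)$ minimize $\sum_l\Lambda_l(s_l)$ subject to $k\ge s_1\ge\dots\ge s_N\ge0$. All $s_l$ are positive, since raising the first zero coordinate would reduce the sum. It is therefore feasible to lower $s_l,\dots,s_N$ together. It is also feasible to move towards $(k,\dots,k)$. Optimality in these directions gives
$$\sum_{i\ge l}\Lambda_i'(s_i)\le0\quad\text{for all }l,\qquad\sum_l(k-s_l)\Lambda_l'(s_l)\ge0.\tag{A.18}$$

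Reweight block $l$ by $e^{s_lL_l-\Lambda_l(s_l)}1_{\mathcal E_l}$. Under the new measure, the $L_l$ are independent and uniformly bounded, with means $\Lambda_l'(s_l)$. Let $\mathcal G$ be the event that all $\mathcal E_l$ occur and
$$\max_l\sum_{i\ge l}L_i\le C\sqrt N,\qquad\sum_l(k-s_l)L_l\ge-C\sqrt N.$$
By (A.18) and Kolmogorov's maximal inequality, $\mathcal G$ has reweighted probability at least $1/2$ when $C$ is large. Undoing the reweighting and using (A.17), we obtain
$$E[e^{k\sum_lL_l};\mathcal G]\ge\tfrac12\exp\Big\{\sum_l\Lambda_l(s_l)-C\sqrt N\Big\}\ge\tfrac12\exp\{nNI_k-N-C\sqrt N\}.\tag{A.19}$$

*Step 3: the connectors.* Condition on the last $n_h$ dates and on all free blocks. Reveal $U_N,\dots,U_0$ in this order.

For $l\ge1$, apply (A.15) to $U_l$, taking for $\xi$ the direction of the current $\xi_t$ and for $z$ the leading left singular vector of $V_l$. On the event in (A.15), passing through $U_lV_l$ multiplies $|\xi_t|$ by a number between $\delta^{m+1}e^{L_l}$ and $e^{L_l}$. For $U_0$, take $z=v/|v|$. All $N+1$ events occur with conditional probability at least $\delta^{N+1}$.

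*Step 4: conclusion.* Suppose that (A.16), $\mathcal G$ and the connector events all occur. For $t\le h-n_h$,
$$|b_t|\le C,\qquad|\xi_t|\le C\exp\{C\sqrt h-\epsilon_0h^{2/3}\}.$$
Thus $|Y_h-Y^*|+|D_h|\to0$ uniformly on these events, and the interval in the lemma lies in $\mathcal Y$ for large $h$. Moreover,
$$|D_h|\ge|v|\,\delta^{1+(m+1)N}\exp\Big\{\sum_lL_l-h^{3/4}\Big\}.$$
By (A.19), the lower limit of $h^{-1}$ times the logarithm of the expectation in the lemma is at least
$$\frac{nI_k-1-(2m+3)\log(1/\delta)}{n+m}.$$
Since $m$ and $\delta$ do not depend on $n$, letting $n\to\infty$ completes the proof. ∎

**Proof of Lemma A5.** Let $B(u)^{-1}$ denote the inverse on the range of $P(u)$. By compactness, there is $\vartheta_1<1$ exceeding the spectral radii of $B(u)\{\mathrm{Id}-P(u)\}$ and $B(u)^{-1}P(u)$ for all $u$. The norms
$$|z|_u=\max\Big\{\sum_{j\ge0}\vartheta_1^{-j}|B(u)^j\{\mathrm{Id}-P(u)\}z|,\ \sum_{j\ge0}\vartheta_1^{-j}|B(u)^{-j}P(u)z|\Big\}$$
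are continuous in $u$ and uniformly equivalent to $|z|$.

Write $P_t=P(t/h)$. For large $h$ we have $\|P_t-P_{t-1}\|<1$, so a vector annihilated by both $\mathrm{Id}-P_{t-1}$ and $P_t$ is zero. The recursion is therefore equivalent to the pair of equations
$$(\mathrm{Id}-P_{t-1})e_{t-1}=(\mathrm{Id}-P_{t-1})(B_te_t+d_t),$$
$$P_te_t=B(t/h)^{-1}P_t\{e_{t-1}-d_t-(B_t-B(t/h))e_t\}.$$
With the two boundary conditions, they form a fixed-point equation for $(e_0,\dots,e_h)$. In the norm $\max_t|e_t|_{t/h}$, its Lipschitz constant is at most $\vartheta_1+o(1)$. The contraction principle gives existence, uniqueness and the bound. ∎
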